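# Effect of packet randomness on the two forms of feedback in the Rate Control Protocol (RCP)

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rate Control Protocol (RCP) computes its rate from the rate mismatch and the queue size. Fluid models suggest that the queue term should be removed, and packet-level simulations are used to support this advice. We analyze a packet-level model directly. It has one link, a fixed set of Poisson sources, constant and possibly unequal round-trip times, and no cap on the rate or the buffer.

We show that a stationary regime exists exactly when the router uses queue feedback or aims below capacity. This holds for every positive rate gain. With neither mechanism, the queue grows like $\log\log t$. At a fixed bandwidth-delay product, as the utilization $U$ tends to one, the mean queue grows like $\log\log\frac1{1-U}$. It is the same with and without queue feedback, up to $o(1)$ packets. It is also within an additive constant of the optimum over all stationary controllers that raise their rate no faster than RCP.

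The stationary queue has a geometric decay rate, which we find exactly and which does not depend on the queue gain. The two designs differ in their idle periods. The probability of idling for a long time $u$ decays exponentially in $u$ without queue feedback, but only exponentially in $\sqrt u$ with it.

## 1. Introduction

A queue that controls its own input has to cope with both late information and random arrivals. Delay differential equations capture the first difficulty and average out the second. This is a real loss when the fluid equilibrium has an empty queue, because the queue observed at such an equilibrium is created by the randomness.

The Rate Control Protocol (RCP) [1] is a system of this kind. A router advertises one rate to all its flows. It adjusts that rate using the rate mismatch, with gain $a$, and the queue size, with gain $\beta$. Whether the second term is useful is a long-standing design question. Kelly, Raina and Voice [2] compared two designs in simulations with Poisson sources. One used queue feedback, and the other aimed at a fraction $\gamma<1$ of the capacity. At equal utilization, the second controlled the queue more accurately.

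The analytical work on this question concerns deterministic models. It covers local stability with the boundary at the empty queue [3], Hopf bifurcation [4, 5, 6] and global stability [7]. Abuthahir, Malangadan and Raina [8] showed that queue feedback can cause a sub-critical Hopf bifurcation, and recommended $\beta=0$ and $a=1/e$. Their model has no spare capacity, and their packet-level trace for $\beta=0$ shows an apparently stable queue. This leads to our question. *When packets arrive at random, is that queue stable, and which features of the queue does the second form of feedback change?*

We answer this for one link with a fixed set of Poisson sources, constant round-trip times (RTTs), and no cap on the rate or the buffer. Let $n$ be the bandwidth-delay product in packets. Let $m$ be the average of $e^{-aT}$ over the flows, where $T$ is a flow's RTT divided by the mean RTT. All limits are taken with $a$, $n$ and the RTTs fixed.

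- A stationary distribution exists if and only if $\beta>0$ or $\gamma<1$. Otherwise the queue at time $t$ is $(n/a)\log\log t$, up to an error that is bounded in mean.
- As the utilization $U$ tends to one, the mean queue is $(n/a)\log\log\frac1{1-U}$, plus a constant, plus $o(1)$. The constant is the same for both designs. No stationary controller with the same bound on multiplicative increase has a smaller leading term.
- The stationary probability that the queue exceeds $k$ is $(1-m)^{k+o(k)}$.
- The stationary probability of idling for a time $u$ has a logarithm of order $-\sqrt u$ if $\beta>0$, and of order $-u$ if $\beta=0$. We find both constants.

Randomness in RCP due to the arrival and departure of flows was studied in [9]. Without delay and queue feedback, our arrival process is the self-correcting process of Isham and Westcott [10]; see also [11]. Logarithmic queue lengths under instantaneous, state-dependent rate control appear in [12, 13]. We use the standard drift method, together with regeneration after a long gap between arrivals, an idea used for Hawkes processes in [14]. The main new tool is a Lyapunov functional that accounts for the packets already in flight. It requires no stability assumption on the fluid model, and it works up to the exact tail exponent.

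Section 2 describes the model. Section 3 analyzes stability, Section 4 the mean queue, and Section 5 the tails. Section 6 draws the conclusions for design.

## 2. RCP model

We take the mean RTT as the unit of time, so that the link serves $n>0$ packets per unit time. There are finitely many classes of flows. A fraction $w_i>0$ of the flows has RTT $T_i>0$, where $\sum w_i=\sum w_iT_i=1$. Put $\Delta=\max T_i$. Let $R(t)$ be the advertised rate multiplied by the number of flows. The load is

$$\lambda(t)=\sum_i w_iR(t-T_i),$$

and the fluid model of RCP is

$$\frac{\dot R}{R}=a\Big(1-\frac{\lambda}{\gamma n}\Big)-\frac{\beta q}{n},\qquad a>0,\quad\beta\ge0,\quad0<\gamma\le1 .$$

This is equation (1) of [8] when $\gamma=1$. The parameter $\gamma$ enters as in [6].

At the packet level, we replace $\lambda\,dt$ by $dA$, where $A(t)$ counts packets and has stochastic intensity $\lambda(t-)$. With $x=\log R$, $b=\beta/n$ and $\varepsilon=a/(\gamma n)$, the model is

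$$dx=(a-bq)\,dt-\varepsilon\,dA,\qquad dq=dA-n\mathbf 1_{\{q>0\}}\,dt. \tag{1}$$

Here $q\ge0$ is the unfinished work, in packets. An arrival multiplies $R$ by $e^{-\varepsilon}$, which is the response of the fluid equation to a short pulse of load of unit area.

The state at time $t$ consists of $q(t)$ and the history of $R$ on $[t-\Delta,t]$. We admit all positive, right-continuous histories for which $e^{-as}R(s)$ is non-increasing. Equation (1) preserves this property. Define

$$m=\sum_iw_ie^{-aT_i},\qquad \theta^*=-\log(1-m),\qquad S(t)=\sum_iw_i\int_{t-T_i}^tR(s)\,ds .$$

The quantity $S$ is the expected number of packets still to arrive because of rates already advertised. The monotonicity of $e^{-at}R(t)$ gives

$$mR\le\lambda,\qquad \lambda(t+s)\le e^{as}\lambda(t)\ \ (s\ge0),\qquad S\le e^{a\Delta}\lambda/a . \tag{2}$$

Also $\dot S=R-\lambda$. By (2), the process can be constructed for all time by thinning a Poisson random measure. It is strong Markov, and $A(t)$ is dominated by a Poisson variable.

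We will often use

$$y=x+aq/n,\qquad Y=e^y=Re^{aq/n}.$$

With $\eta=\varepsilon-a/n\ge0$, equation (1) gives

$$dy=\big(a\mathbf 1_{\{q=0\}}-bq\big)\,dt-\eta\,dA. \tag{3}$$

Thus $Y$ rises only while the link is idle, and then $Y=R$. It falls only through queue feedback or spare capacity. We measure these two effects by

$$\mu=\min\{1,\ \beta+1-\gamma\}.$$

## 3. Stability analysis

For a function $V$ of the state, write $\mathcal LV=\dot V+\lambda(V^+-V)$. Here $\dot V$ is the right derivative between arrivals, and $V^+$ is the value just after an arrival. For every $V$ used below, $V$ and $|\mathcal LV|$ are bounded on $[0,t]$ by $\exp(K_t(1+A(t)))$ for a deterministic $K_t$. Hence $V-\int\mathcal LV\,dt$ is a martingale from each initial state.

The letters $K$ and $\delta$ denote large and small positive constants, which may change from line to line. They may depend on $a$, $n$, the RTT distribution and the auxiliary parameters that we fix. They do not depend on $\beta$ or $\gamma$ unless we say so. We write $s_\pm=\max(\pm s,0)$.

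### 3.1. Drift inequalities

*Large rates.* Fix $0<c<m/a$ and put $p=e^{-a/n}$. Since $\dot R\le aR$, $R^+\le pR$ and $\lambda\ge mR$,

$$\mathcal Le^{cR}\le Re^{cR}\Big(ac-m\big(1-e^{-c(1-p)R}\big)\Big)\le K-e^{cR}. \tag{4}$$

From (3),

$$\mathcal Le^{cY}=acRe^{cR}\mathbf 1_{\{q=0\}}-e^{cY}\Big[cbqY+\lambda\big(1-e^{-cY(1-e^{-\eta})}\big)\Big].$$

Fix $r>0$ and let $G_r=\{q\ge1,\ R\ge r\}$. On this set $Y\ge r$ and $\lambda\ge mr$. As $\eta\ge a(1-\gamma)/n$, the square bracket is at least $\delta\mu$ there. Choose $c<c'<m/a$. By (4), the function $V_1=e^{cY}+Ke^{c'R}$ satisfies

$$\mathcal LV_1\le K-\delta\mu\,e^{cY}\mathbf 1_{G_r}. \tag{5}$$

*Packets in flight.* Fix $1<z<e^{\theta^*}$, and choose $\alpha$ with $z-1<\alpha<m/(1-m)$. Then

$$\delta_0=\tfrac12\min\{1+\alpha-z,\ 1+\alpha-\alpha/m\}>0 .$$

Choose $j\ge1$ such that $z(2^{-j}+p^j)\le\delta_0$. For a function $\Phi\ge0$ with $\Phi^+-\Phi\le\log z$, set

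$$W=e^{\Phi+\alpha S}(1+R^j).$$

Using $\dot S=R-\lambda$, we obtain

$$\frac{\mathcal LW}{W}\le\dot\Phi+\alpha R+\frac{ajR^j}{1+R^j}-\lambda\Big(1+\alpha-z\,\frac{1+p^jR^j}{1+R^j}\Big).$$

If $R<2$, the last bracket is at least $1+\alpha-z$. If $R\ge2$, it is at least $1+\alpha-\delta_0$, and we use $\alpha R\le\alpha\lambda/m$. In both cases, with $K_0=2\alpha+aj$,

$$\frac{\mathcal LW}{W}\le\dot\Phi+K_0\min(R,1)-\delta_0\lambda. \tag{6}$$

*Large queues.* Fix $0<\theta<\theta^*$. Take $\Phi=\theta q$ and $z=e^\theta$, and put $M=\theta n/a$ and $r=\theta n/(2K_0)$. Then $\dot\Phi=-\theta n\mathbf 1_{\{q>0\}}$. The right side of (6) is at most $-\theta n/2$ if $\lambda>(K_0+\theta n)/\delta_0$. The same is true if $q>0$ and $R<r$.

In the remaining states, $\lambda$, $R$ and $S$ are bounded by (2), and either $q=0$ or $R\ge r$. There

$$W\le Ke^{\theta q}=K(Y/R)^M\le K(1+Y^M\mathbf 1_{G_r}).$$

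Consequently, in every state,

$$\mathcal LW\le K\big(1+Y^M\mathbf 1_{G_r}\big)-\delta W. \tag{7}$$

Take $c=m/(2a)$. For any $H\ge1$, the bound $Y\le H/c+(Y-H/c)_+$ gives

$$Y^M\le K\big(H^M+e^{cY-H}\big). \tag{8}$$

When $\mu>0$, choose $H=\log(e/\mu)$. By (5), (7) and (8), a positive linear combination $V_2$ of $W$ and $V_1$ satisfies

$$\mathcal LV_2\le K\big(\log(e/\mu)\big)^{\theta n/a}-e^{\theta q}. \tag{9}$$

### 3.2. With queue feedback or spare capacity

Assume $\mu>0$. In this subsection, constants may depend on $\beta$ and $\gamma$.

*Small rates.* For $v\ge0$, define

$$\psi(v)=\sqrt{2nv/b}\quad(\beta>0),\qquad \psi(v)=v/\eta\quad(\beta=0).$$

Fix $0<\theta<\theta_1<\theta_2<\theta^*$. With a large constant $h$, put

$$\Psi=\big((q+h)^2+2ny_-/b\big)^{1/2}\quad(\beta>0),\qquad \Psi=y_-/\eta\quad(\beta=0).$$

By (3), an arrival increases $\Psi$ by at most $1+n\eta/(bh)$ in the first case, and by at most $1$ in the second. So for large $h$, inequality (6) applies to

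$$\Phi=\theta\Psi+(\theta_1-\theta)q,\qquad z=e^{\theta_2}.$$

While $q>0$, we have $\dot q=-n$, and $y_-$ grows at rate at most $bq$. Hence $\dot\Psi\le0$ and $\dot\Phi\le-(\theta_1-\theta)n$. While $q=0$, we have $\dot\Phi\le0$. If also $R<1$, then $R=e^{-y_-}$ and $\dot\Phi\le-\delta(1+y_-)^{-1/2}$.

The right side of (6) is therefore at most $-\delta(\lambda+(1+y_-)^{-1/2})$ when $R$ is small enough, and also when $\lambda$ is large enough. In all other states, $\lambda$, $R$, $S$ and $y_-$ are bounded, so $W\le Ke^{\theta_1q}$. Combining this $W$ with the function $V_2$ for the exponent $\theta_1$, we obtain $V_3\ge0$ and a constant $\kappa$ with

$$\mathcal LV_3\le\kappa-g,\qquad g=\lambda+q+(1+y_-)^{-1/2}e^{\theta\psi(y_-)}. \tag{10}$$

Call a set of the form $\{\lambda\le k,\ q\le k,\ R\ge1/k\}$ a *box*. Each sublevel set of $g$ lies in a box, and $V_3$ is bounded on each box.

*Bursts.* Suppose that at least $k>n\Delta$ packets arrive in $[s,s+\Delta]$. Let $t_e$ be the first time after $s+\Delta$ at which $q=0$. We have $q(s+\Delta)\ge k-n\Delta$, and $q$ falls at speed at most $n$. The idle time in $[s,t_e]$ is at most $\Delta$. Integrating (3) gives

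$$x(t_e)\le y(s-)+a\Delta-\Gamma(k),\qquad \Gamma(k)=\eta k+\frac{b(k-n\Delta)^2}{2n}. \tag{11}$$

Since $\mu>0$, $\Gamma(k)\to\infty$ as $k\to\infty$.

*Regeneration.* Let $o$ be the state with $q=0$ and history $R(t+s)=e^{as}$, $-\Delta\le s\le0$. Visits to $o$ are more than $\Delta$ apart. Let $\sigma$ be the first positive time at which the state is $o$.

Fix a box $B$. Choose $k$ so large that the right side of (11), with $s=0$, is at most $-a\Delta$ for all initial states in $B$. Suppose that exactly $k$ packets arrive in $(0,\Delta]$, and that none follows. Then $t_e\le K$ and $-K\le x(t_e)\le-a\Delta$. After $t_e$, the variable $x$ rises at speed $a$. So the state reaches $o$ by a time $t_B$ that depends only on $B$.

On $(0,\Delta]$, the flows with RTT $\Delta$ alone give an intensity of at least $\delta R(0)$. On $(0,t_B]$, the intensity is bounded by (2). The required pattern of arrivals up to $t_B$ therefore has probability at least some $p_B>0$, uniformly on $B$. Repeating the attempt at visits to $B$ spaced at least $t_B$ apart gives, from any initial state,

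$$\mathbb E\int_0^\sigma\mathbf 1_B\,dt\le t_B/p_B .$$

Choose $B$ to contain $\{g\le\kappa+1\}$. Then $\mathcal LV_3\le-1+(\kappa+1)\mathbf 1_B$. Stopping at $\sigma\wedge t$ and letting $t\to\infty$, we find

$$\mathbb E\sigma\le V_3(\text{initial state})+(\kappa+1)t_B/p_B. \tag{12}$$

Thus the process reaches $o$ from every state, and then consists of independent, identically distributed cycles of finite mean length. For such a Markov process, the formula

$$\pi(f)=\frac1{\mathbb E_o\sigma}\,\mathbb E_o\int_0^\sigma f\,dt \tag{13}$$

defines a stationary distribution, and time averages of each $f\ge0$ that is locally integrable along paths converge almost surely to $\pi(f)$ [15, Chapters VI–VII]. This also gives uniqueness. By Fatou's lemma, a drift inequality $\mathcal LV\le\kappa-f$ with $V,f\ge0$ implies $\pi(f)\le\kappa$.

Let $U=\pi(q>0)$ be the utilization. Both $x$ and $q$ return to their initial values over a cycle. So (1) shows that the mean arrival rate is $nU$, and that $a-b\,\pi(q)=\varepsilon nU$. We have proved the following.

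**Theorem 1.** *Suppose that $\beta>0$ or $\gamma<1$. For every $a>0$, system (1) has a unique stationary distribution $\pi$. From every initial state, time averages of bounded functions converge almost surely to their means under $\pi$. The utilization satisfies*

$$1-U=1-\gamma+\frac{\gamma\beta}{an}\,\pi(q). \tag{14}$$

### 3.3. Without queue feedback or spare capacity

Now let $\beta=0$ and $\gamma=1$. Constants may depend on the initial state.

For an upper bound on the queue, note that (5) gives $\mathbb Ee^{cY(t)}\le K(1+t)$. Using (8) with $H=\log(e+t)$, we get $\mathbb EY(t)^M\le K(\log(e+t))^M$. Integrating (7) then gives

$$\mathbb Ee^{\theta q(t)}\le K(\log(e+t))^{\theta n/a}.$$

In particular, $\mathbb E\big(q(t)-\frac na\log\log t\big)_+\le K$ for $t\ge3$.

For a lower bound, let $t_1<t_2<\cdots$ be the arrival times, and put $t_0=0$. There are infinitely many arrivals, since $R$ grows exponentially in their absence. By the time-change theorem for point processes [16], the variables $\zeta_i=\int_{t_{i-1}}^{t_i}\lambda\,ds$ are independent unit exponentials.

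By (3), $Y$ is non-decreasing, so $R\le Y(t)$ on $[0,t]$. Between arrivals, $\dot R=aR$. Hence, whenever $t_i\le t$,

$$\zeta_i=\int_{t_{i-1}}^{t_i}R\,ds+S(t_{i-1})-S(t_i)\le K(1+Y(t)).$$

Inequality (4) gives $\sup_t\mathbb ER(t)<\infty$. Since $A(t)=nt+(n/a)(x(0)-x(t))$, it follows that $\mathbb P(A(t)<\sqrt t)\le K/t$. Also,

$$\mathbb P\Big(\max_{i\le\sqrt t}\zeta_i<\tfrac14\log t\Big)=(1-t^{-1/4})^{\lfloor\sqrt t\rfloor}\le K/t .$$

Therefore $Y(t)\ge\delta\log t$ with probability at least $1-K/t$. As $y(t)\ge y(0)$ always, we obtain $\mathbb Ey(t)\ge\log\log t-K$. Finally, $\mathbb Ex(t)\le\log\mathbb ER(t)\le K$, so $\mathbb Eq(t)\ge\frac na\log\log t-K$. Together with the upper bound, this proves the next result.

**Theorem 2.** *Suppose that $\beta=0$ and $\gamma=1$. For every $a>0$ and every initial state,*

$$\sup_{t\ge3}\ \mathbb E\Big|q(t)-\frac na\log\log t\Big|<\infty .$$

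*In particular, $q(t)\to\infty$ in probability, and there is no stationary distribution.*

*Discussion.* With $\beta=0$ and $\gamma=1$, equation (3) says that $Y(t)=\max\{Y(0),\sup_{0\le s\le t}R(s)\}$. The queue $q=(n/a)\log(Y/R)$ thus retains the effect of the highest rate ever advertised. Its growth is far too slow to show in a short trace.

Any spare capacity removes the growth, including spare capacity introduced by discretization. For example, if $a<n$ and a router multiplies $R$ by $1-a/n$ at each packet, then it implements (1) with a value of $\gamma$ below one. Theorem 2 concerns the exact law, and we make no claim about a particular simulator.

## 4. Mean queue size at high utilization

By (14), both ways of stabilizing the queue cost some utilization. As in [2], we compare them at equal $U$. In this section all probabilities are stationary, and

$$L=\log\frac1{1-U}\to\infty .$$

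### 4.1. A bound for all controllers

Keep the sources and the queue, but let $R>0$ be set by any non-anticipating rule for which $e^{-at}R(t)$ is non-increasing. Assume that the system is stationary, and define $S$ and $Y$ as before. We seek a lower bound on $\mathbb Eq$ of order $\log L$, so we may assume $\mathbb Eq\le\sqrt L$. Flow balance gives $\mathbb ER=\mathbb E\lambda=\mathbb ES=nU\le n$.

Fix $0<s<1$, and consider the following event at time $0$:

$$\Omega=\{q\le nL,\ \ S\le\sqrt L,\ \ Y\le e^{-2as}aL/m\}.$$

Whatever the controller does, $\int_0^t\lambda\le S(0)+mR(0)e^{at}/a$. On $\Omega$, with $t=q(0)/n+s$, this bound is at most $\sqrt L+e^{-as}L$. If no packet arrives by that time, the link idles for a time $s$ within $[0,L+1]$. The expected idle time in this interval is $(L+1)e^{-L}$, so

$$(L+1)e^{-L}\ge s\,\mathbb P(\Omega)\exp\big(-\sqrt L-e^{-as}L\big).$$

Thus $\mathbb P(\Omega)$ is exponentially small in $L$. Markov's inequality for $q$ and $S$ now gives

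$$\mathbb P\big(Y\le e^{-2as}aL/m\big)=O(L^{-1/2}). \tag{15}$$

Let $\Omega'$ be the complement of the event in (15). Jensen's inequality gives $\mathbb E[\log R\mid\Omega']\le\log(n/\mathbb P(\Omega'))$. Therefore

$$\mathbb Eq\ge\frac na\,\mathbb E\Big[\log\frac YR;\ \Omega'\Big]\ge\frac na\log\frac{aL}{mn}-2ns-o(1).$$

Since $s$ is arbitrary, we have the following.

**Theorem 3.** *Uniformly over stationary, non-anticipating controllers for which $e^{-at}R(t)$ is non-increasing,*

$$\mathbb Eq\ge\frac na\log\frac{aL}{mn}-o(1)\qquad\text{as }U\uparrow1 .$$

### 4.2. RCP with and without queue feedback

We first identify the limiting rate. When $\beta=0$ and $\gamma=1$, the rate evolves without reference to the queue, with $\varepsilon=a/n$. Call this rate process $R^0$. It is also the rate process of an auxiliary system with capacity $2n$, $\gamma=\frac12$ and $\beta=0$. Theorem 1 applies to that system. Let $R_\infty$ have its stationary rate distribution, which depends only on $a$, $n$ and the RTT distribution.

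Now take any sequence of pairs $(\beta,\gamma)$ with $\mu>0$ and $U\to1$. Put

$$H=\log(e/\mu),\qquad \xi=q-\frac na\log L=\frac na\log\frac{Y}{LR}.$$

*Comparison of $H$ and $L$.* By Theorem 3, $\mathbb Eq\to\infty$. Then (14) gives $\mu\le1-U$ eventually, and so $L\le H$. Conversely, (9) and Jensen's inequality give $\mathbb Eq\le KH$. So (14) gives $1-U\le KH\mu$ whenever $\mu<1$. Hence $H/L\to1$. These bounds also show that $U\to1$ exactly when $(\beta,\gamma)\to(0,1)$.

*Tightness.* By (9), $\mathbb Ee^{\theta\xi}\le K$. In particular $\mathbb Eq\le\sqrt L$ eventually, so (15) applies. Since $R=(Y/L)e^{-a\xi/n}$ and $\mathbb ER\le n$, the variables $\log R$ are tight.

On $\{Y\ge\delta L\}$ we have $\xi_-\le K+K(\log R)_+$. For small $\delta$, the complement has probability $O(L^{-1/2})$, and there $\xi_-\le(n/a)\log L$. Thus $\xi$ has bounded second moments, and $q\to\infty$ in probability.

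*The limit of $Y$.* Let $v>a/m$, and choose $c<m/a$ with $cv>1$. By (5), for every $r>0$,

$$\mathbb P(Y>vL,\ G_r)\le Ke^{H-cvL}\to0 .$$

By the previous step, $\limsup\mathbb P(G_r^c)$ tends to zero as $r\to0$. Together with (15), this proves that $Y/L\to a/m$ in probability.

*The limit of $R$.* Run the stationary system and $R^0$ from the same history, using the same Poisson random measure. Until their arrivals first differ,

$$\log\frac{R^0(t)}{R(t)}=Z(t):=\eta A(t)+b\int_0^tq\,ds .$$

The process $Z$ is non-decreasing, and (14) gives $\mathbb EZ(t)=a(1-U)t$. Until the first difference, the two intensities satisfy $0\le\lambda^0-\lambda\le\lambda^0Z$. By (2), for every $k>0$ the probability of a difference by time $t$ is at most

$$\mathbb P(\lambda(0)>k)+ke^{at}\,t\,\mathbb EZ(t)\le\frac nk+ake^{at}t^2(1-U).$$

Let $f$ be bounded and Lipschitz. For each fixed $t$, stationarity and this coupling give

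$$\mathbb Ef(\log R)=\frac1t\int_0^t\mathbb Ef(\log R^0(s))\,ds+o(1).$$

Start the auxiliary system with an empty queue. Its averages of $f(\log R^0)$ over $[0,t]$ and over $[\sigma,\sigma+t]$ differ by at most $2\|f\|_\infty\sigma/t$. By (12), the expected average over $[0,t]$ therefore tends to $\mathbb Ef(\log R_\infty)$ as $t\to\infty$, uniformly over initial states in a box. The variables $\lambda(0)$ and $\log R(0)$ are tight. Hence $R$ converges in distribution to $R_\infty$.

The limits of $Y/L$ and $R$ determine the limit of $\xi$. The bounded second moments give convergence of its mean.

**Theorem 4.** *Fix $a$, $n$ and the RTT distribution. Let $(\beta,\gamma)\to(0,1)$ in any way, with $\beta>0$ or $\gamma<1$. Then $U\to1$, and*

$$q-\frac na\log\log\frac1{1-U}\ \longrightarrow\ \frac na\log\frac{a}{mR_\infty}$$

*in distribution, with convergence of the means. In particular,*

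$$\mathbb Eq=\frac na\log\frac{aL}{mn}+\frac na\,\mathbb E\log\frac n{R_\infty}+o(1).$$

*Discussion.* At equal utilization, the mean queues of the two designs differ by a quantity that tends to zero. Both exceed the bound of Theorem 3 by the same finite constant. For comparison, a Poisson stream of constant rate has a mean queue of order $1/(1-U)$.

## 5. Tail analysis

We next consider the two rare events that matter for a link: a large queue and a long idle period. Here $\beta$ and $\gamma$ are fixed with $\mu>0$, and constants may depend on them.

### 5.1. Large queues

By (9), $\pi(e^{\theta q})<\infty$ for every $\theta<\theta^*$. We show that this range is exact.

Start from $o$, and let $t_1$ be the first arrival time. Before $t_1$, we have $R(t)=e^{at}$ and $\lambda(t)=me^{at}$. Thus $\zeta=m(e^{at_1}-1)/a$ is a unit exponential, and

$$R(t_1-)=1+\frac{a\zeta}m,\qquad S(t_1)=\frac{1-m}{a}\,R(t_1-)\ge\frac{1-m}{m}\,\zeta .$$

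Let $N$ be the number of arrivals in $(t_1,t_1+\Delta]$. The rates advertised before $t_1$ contribute a total intensity $S(t_1)$ to this interval, whatever happens later. Given $\zeta$, the variable $N$ therefore dominates a Poisson variable of mean $(1-m)\zeta/m$. Averaging this Poisson law over $\zeta$ gives a geometric law. So for integers $k\ge0$,

$$\mathbb P_o(N\ge k)\ge(1-m)^k. \tag{16}$$

If $N\ge k+n(\Delta+1)$, the queue is non-empty on $[t_1,t_1+\Delta]$ or has a recent arrival in its history, and it exceeds $k$ throughout $[t_1+\Delta,t_1+\Delta+1]$. Also $R>1$ on $(0,t_1)$. So the process has not yet returned to $o$, and (13) gives $\pi(q>k)\ge\delta(1-m)^k$.

**Theorem 5.** *Suppose that $\beta>0$ or $\gamma<1$. For $z>1$, the moment $\pi(z^q)$ is finite if and only if $z(1-m)<1$. Moreover,*

$$\lim_{k\to\infty}\pi(q>k)^{1/k}=1-\sum_iw_ie^{-aT_i}.$$

*Remarks.*

- The decay rate does not depend on $\beta$, $\gamma$ or $n$. The same formula holds on both sides of the Hopf boundary found in [8].
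- The burst in (16) is determined by rates advertised while the queue was empty. This explains why queue feedback cannot improve the decay rate.
- By Jensen's inequality, $m\ge e^{-a}$. So a common RTT is the worst case, with ratio $1-e^{-a}$. For $a=1/e$, this ratio is about $0.31$.

### 5.2. Long idle periods

Let $P(u)$ be the stationary probability that the link is idle throughout $[0,u]$. We show that $\log P(u)\sim-\theta^*\psi(au)$.

*Upper bound.* If $q(0)=0$ and no packet arrives, then $\lambda(t)=mR(0)e^{at}$ for $t\ge\Delta$. If also $R(0)\ge u^2e^{-au}$, the probability of no arrival by time $u$ is at most $e^{-\delta u^2}$ for large $u$. Since $x=y$ when $q=0$,

$$P(u)\le e^{-\delta u^2}+\pi\big(y_-\ge au-2\log u\big).$$

Inequality (10) holds for every $\theta<\theta^*$. So $\pi(e^{\theta\psi(y_-)})<\infty$ for every such $\theta$. Markov's inequality gives

$$\limsup_{u\to\infty}\frac{\log P(u)}{\psi(au)}\le-\theta^* .$$

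*Lower bound.* Let $k$ be the least integer above $n\Delta$ with $\Gamma(k)\ge au+2\log k$. Then $k\sim\psi(au)$. Start from $o$, and consider the event $\{N\ge k,\ \zeta\le k^2\}$. By (16), its probability is at least $(1-m)^k-e^{-k^2}$. On this event, (11) with $s=t_1$ gives $R(t_e)\le Ke^{-au}$.

Since $q(t_e)=0$, the queue is at most $n\Delta$ on $[t_e-\Delta,t_e]$, and at most $n\Delta$ packets arrive in that interval. By (1), $R\le KR(t_e)$ there, and hence $\lambda(t_e)\le Ke^{-au}$. By (2), the total intensity over $(t_e,t_e+u+1]$ is at most $K$. So this interval has no arrival with conditional probability at least $\delta$.

The state is not $o$ on $(0,t_e)$. Indeed, $R>1$ before $t_1$, the history contains a jump on $[t_1,t_1+\Delta)$, and $q>0$ from then until $t_e$. For large $u$, we also have $R<1$ on $[t_e,t_e+1]$. This unit interval therefore belongs to the first cycle. On the event just described, each of its points begins an idle stretch of length $u$. By (13) and the Markov property,

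$$P(u)\ge\delta\big((1-m)^k-e^{-k^2}\big).$$

This matches the upper bound. Substituting for $\psi$, $b$ and $\eta$ gives the final result.

**Theorem 6.** *Let $\theta^*=-\log(1-m)$. As $u\to\infty$,*

$$\log P(u)\sim\begin{cases}-\theta^*\,n\sqrt{2au/\beta}, & \beta>0,\ \ 0<\gamma\le1,\\[4pt] -\theta^*\,\dfrac{n\gamma}{1-\gamma}\,u, & \beta=0,\ \ 0<\gamma<1.\end{cases}$$

*Discussion.* The two terms of $\Gamma(k)$ in (11) explain the difference. Spare capacity lowers $y$ once for each packet, so a burst of $k$ packets is followed by an idle time proportional to $k$. Queue feedback lowers $y$ for as long as each packet waits, so the idle time is proportional to $k^2$. Any positive queue gain therefore makes the idle periods heavy-tailed, and adding spare capacity does not change their exponent.

## 6. Conclusions

We studied RCP on a single link with Poisson packets, for all positive rate gains and any finite distribution of constant RTTs. Table 1 summarizes the results.

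| Design | Stationary regime | Mean queue | Ratio of the queue tail | Order of $-\log P(u)$ |
|---|---|---|---|---|
| $\beta=0,\ \gamma=1$ | none | $\frac na\log\log t+O(1)$ | – | – |
| $\beta>0$ | unique | $\frac na\log\log\frac1{1-U}+O(1)$ | $1-m$ | $\sqrt u$ |
| $\beta=0,\ \gamma<1$ | unique | as for $\beta>0$, up to $o(1)$ | $1-m$ | $u$ |

*Table 1. Packet-level behavior of the three designs. The mean queue is given as $t\to\infty$ in the first row, and as $U\to1$ in the others.*

These results qualify the recommendation of [8], and also give it new support. Setting $\beta=0$ with no other change leaves the queue without a stationary regime. Replacing the queue term by spare capacity, as in [2], restores one. Compared with queue feedback, this design has the same decay rate for large queues, the same mean queue in the limit of full utilization, and a much lighter tail for idle periods.

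Our limits hold at a fixed bandwidth-delay product, and they rely on the rate being uncapped. They do not describe moderate utilizations, where the oscillations seen in [2, 8] may dominate. Estimates that are uniform in $n$ would connect the two regimes. Capped rates, finite buffers and networks of links also remain to be studied.
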